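# Curvature and Identification in Errors-in-Variables Models With Several Mismeasured Regressors and No Side Information

Claude

*Autonomous unpublished manuscript*

Schennach and Hu (2013) studied when a nonparametric regression on one mismeasured regressor can be recovered from the observed regressor and outcome alone. We treat any number of mismeasured regressors, without light-tail conditions. We assume mutually independent errors with almost everywhere nonzero characteristic functions, a square-integrable regressor density, and a regression function that has a nonsingular Hessian and satisfies a nonrepetition condition. Within this class, observationally equivalent models obey a dichotomy. Either their regression surfaces are translates of each other and their regressor densities differ by an explicit finite-parameter factor, or the sets of slopes they attain are essentially disjoint. The second case is impossible when the true errors are ordinary smooth, and it never produces more than countably many shapes. We give conditions that remove the translation, and a related theorem for dependent measurement errors when the surface has a regular stationary point. Both cases of the dichotomy occur, and one of our examples shows that the scalar theorem needs a correction.

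KEY WORDS: Deconvolution; Errors-in-variables; Multiple regression; Stationary phase.

## 1. INTRODUCTION

A regression often involves several explanatory variables, none of which is measured exactly. When each is recorded only once, the classical description of the data is as follows.

**Model 1.** Let $x,x^*,\Delta x$ be random vectors in $\mathbb R^d$, $d\ge1$, and let $y,\Delta y$ be scalar random variables, with
$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x .$$
Only $(x,y)$ is observed. The function $g$ and the distributions of $x^*$, $\Delta x$, and $\Delta y$ are unknown.

**Assumption 1.** The vector $x^*$ and the errors $\Delta x_1,\dots,\Delta x_d,\Delta y$ are mutually independent.

The components of $x^*$ may be dependent. Section 4 also allows dependence among those of $\Delta x$.

For linear $g$, identification was characterized by Reiersøl (1950) when $d=1$, and by Ben-Moshe (2021) for general $d$ when the errors have exponential moments. Schennach and Hu (2013) took the step to nonparametric $g$ with $d=1$. Their Theorem 1 states that, under regularity conditions, identification can fail only for functions of the form $c_1+c_2\ln(e^{c_3z}+c_4)$. Their argument inverts $g$ and solves ordinary differential equations, so it does not carry over to a scalar function of several variables. Ben-Moshe (2021) singles out the nonlinear model with several mismeasured regressors as unresolved.

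The closest multivariate result is Theorem 1 of Gassiat, Le Corff, and Lehéricy (2022). Applied to $S=(x^*,g(x^*))$, it gives identification up to translation and places no restriction on the laws of $\Delta x$ and $\Delta y$. It requires a nondegeneracy condition on the complex Laplace transform of $S$, for which Capitao-Miniconi, Gassiat, and Lehéricy (2023) give geometric criteria. It also requires every candidate signal to satisfy $E[e^{\lambda\cdot S}]\le Ae^{B|\lambda|^\rho}$ for some $\rho<2$. This bound is what permits the use of Hadamard's factorization theorem, and it excludes normal, gamma, lognormal, and Pareto regressors.

We show that curvature of $g$ can take the place of light tails. At high frequencies, the characteristic function of a curved surface is governed by the few points that have a given slope. Under Assumptions 1–5, we deduce that two observationally equivalent surfaces whose slopes overlap must be translates of each other. If the true errors are ordinary smooth, the slopes must overlap, and the shape of $g$ is identified in every dimension.

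The conclusion necessarily differs in form from that of Schennach and Hu. With two regressors, the exceptions already contain an arbitrary increasing function, so they cannot be confined to a parametric family. Moreover, a translation can remain unidentified under zero-mean errors, even when $d=1$. Section 5 gives both examples. Our results do not cover linear or, for $d\ge2$, single-index functions, and they do not list the exceptional pairs with disjoint slopes.

## 2. IDENTIFICATION RESULT

Two models are *observationally equivalent* if they give $(x,y)$ the same distribution. A tilde marks the quantities of the second model. Identification is always meant within the class of models satisfying the stated assumptions. The terms "null" and "a.e." refer to Lebesgue measure.

**Assumption 2.** The characteristic function of each error is nonzero a.e.

This allows zeros, and so covers uniform errors and all errors with a finite exponential moment. No moments are required.

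**Assumption 3.** The vector $x^*$ has a square-integrable density $f$.

The density may be unbounded or discontinuous, and its support need not be connected. We fix a Borel version that vanishes off the support.

**Assumption 4.** There is an open set $\Omega$ with $P(x^*\in\Omega)=1$ on which $g$ is twice continuously differentiable and its Hessian $H$ is nonsingular.

Since $\Omega$ need not be connected, $g$ may have jumps, kinks, or inflections on a closed null set.

**Assumption 5.** For a.e. $v\in\mathbb R^d$, the set $\{z\in\Omega:\nabla g(z)=v\}$ is finite, and $g$ takes different values at any two of its points that differ in exactly one coordinate.

This nonrepetition condition limits oscillation and prevents a piece of the surface from recurring along a coordinate axis. It holds whenever $\nabla g$ is one-to-one, as for strictly convex or strictly concave functions. Every polynomial whose Hessian determinant is not identically zero satisfies Assumptions 4 and 5 (Section A.7).

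Two definitions are needed to state the result.

**Definition 1.** The *slope set* of a model is $V=\{\nabla g(z):z\in\Omega,\ f(z)>0\}$. Its *absolute slope set* is $U=\{(|v_1|,\dots,|v_d|):v\in V\}$.

Both have positive measure, because $\nabla g$ is a local diffeomorphism on $\Omega$.

**Definition 2.** An error with characteristic function $\alpha$ is *ordinary smooth* if, for some $N$, the measure of $\{u\in[1,2]:|\alpha(tu)|<t^{-N}\}$ tends to zero as $t\to\infty$.

This is a weak form of the polynomial lower bound used in deconvolution (Fan 1991). Laplace, gamma, uniform, and degenerate errors are ordinary smooth. Normal errors are not.

**Theorem 1.** Let two observationally equivalent models satisfy Assumptions 1–5. Exactly one of the following cases holds.

1. $V=\tilde V$ up to a null set, and there are $\theta_x\in\mathbb R^d$, $\theta_y\in\mathbb R$, $\kappa\in\mathbb R^d$, and $c>0$ such that
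$$\tilde g(z+\theta_x)=g(z)+\theta_y\quad\text{for a.e. } z \text{ with } f(z)>0,\tag{1}$$
$$\tilde f(z+\theta_x)=c\,f(z)\prod_{j=1}^d|\partial_jg(z)|^{\kappa_j}\quad\text{for a.e. } z.\tag{2}$$
The right side of (2) is read as zero where $f(z)=0$.

2. $U\cap\tilde U$ is null, and each of the two models has at least one error that is not ordinary smooth.

In Case 1, two unknown functions of $d$ variables are determined up to $2d+1$ numbers. In Case 2, the rival model must disagree with the true one about the magnitudes of the marginal effects essentially everywhere, even when they are compared at different values of the regressors.

The proof, given in the Appendix, has five steps.

1. We approximate the characteristic function of $(x^*,g(x^*))$ near a high frequency by a finite exponential sum, with one term for each point at which the surface is normal to that frequency.
2. Independence of the errors gives an identity between the sums of the two models. It forces their sets of points to be translates whenever both are nonempty.
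3. Each error is tied to a single frequency coordinate. This shows that the translation does not depend on the slope.
4. A regular variation argument determines the ratios of the error characteristic functions at infinity. This extends the conclusion from the shared slopes to the whole surface and yields (2).
5. If almost no slopes are shared, those ratios must change too quickly for ordinary smooth errors.

## 3. FROM THE DICHOTOMY TO POINT IDENTIFICATION

We first list conditions that exclude Case 2.

**Corollary 1.** Let Assumptions 1–5 hold. Up to the relations (1) and (2), at most countably many pairs $(g,f)$ are compatible with the distribution of $(x,y)$. An observationally equivalent model must satisfy (1) and (2) under any one of these conditions:

(i) All errors of the true model are ordinary smooth.

(ii) The true set $U$ contains a.e. point of $(0,\infty)^d$.

(iii) There are points $z\in\Omega$ and $\tilde z\in\tilde\Omega$, near which $f$ and $\tilde f$ respectively are positive, such that $|\partial_jg(z)|=|\partial_j\tilde g(\tilde z)|$ for every $j$.

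Conditions (i) and (ii) concern only the true model. Conditions (ii) and (iii) permit normal errors. For instance, (ii) holds for a Cobb–Douglas function with positive exponents and decreasing returns when $f>0$ on the positive orthant. Condition (iii) says that it suffices to know one vector of marginal effects attained at such a point, without knowing where the point is.

The remaining parameters can then be removed.

**Corollary 2.** Let two observationally equivalent models satisfy Assumptions 1–5 and be in Case 1.

(a) If all errors of both models are symmetric about zero, then $\tilde g=g$ a.e. on $\{f>0\}$.

(b) Suppose that all errors have mean zero and that each density is continuous and positive in the interior of its support. Suppose also that each $\partial_jg$ vanishes at some point of $\Omega$ interior to the support of $x^*$. Then $\tilde f=f$ a.e., and $\tilde g=g$ a.e. on $\{f>0\}$. The error distributions also coincide if the characteristic functions of $x_1^*,\dots,x_d^*$ and $g(x^*)$ are nonzero on dense sets.

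Thus, among models with symmetric errors that satisfy Assumptions 1–5, the regression function is point identified without exception whenever the true errors are ordinary smooth.

## 4. DEPENDENT MEASUREMENT ERRORS

Regressors taken from a common source may have dependent errors. Theorem 1 then fails (Example 4), but a stationary point of $g$ can compensate. We replace Assumptions 1 and 2 by the first condition below, and Assumption 5 by the second.

**Assumption 1′.** The variables $x^*$, $\Delta x$, and $\Delta y$ are mutually independent. The errors have mean zero, and their characteristic functions, on $\mathbb R^d$ and $\mathbb R$ respectively, are nonzero a.e.

**Assumption 5′.** For a.e. $v$, the set $\{z\in\Omega:\nabla g(z)=v\}$ is finite and $g$ is one-to-one on it.

**Assumption 6.** The function $g$ is continuously differentiable near the support of $x^*$. Each zero of $\nabla g$ in this support, if there is any, lies in $\Omega$ and has a neighborhood on which $f$ is continuous and positive. At distinct such zeros, $g$ takes distinct values.

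The requirement on $f$ is adapted from Assumption 6 of Schennach and Hu (2013).

**Theorem 2.** Let two observationally equivalent models satisfy Assumptions 1′, 3, 4, 5′, and 6. Suppose that $\nabla g$ has a zero in the support of $x^*$. Then either $V\cap\tilde V$ is null, or $\tilde f=f$ a.e. and $\tilde g=g$ on the support. The first alternative is impossible if $\nabla\tilde g$ has a zero in the support of $\tilde x^*$, or if $V=\mathbb R^d$ up to a null set.

For example, let $g$ be a quadratic with nonsingular Hessian, such as $z_1z_2$. Let $f$ be continuous, positive, and square-integrable on $\mathbb R^d$, such as a normal or Student density. Then $g$ and $f$ are point identified in the nonparametric class of Theorem 2, whatever the dependence among the measurement errors.

## 5. EXAMPLES

The following examples show that the main qualifications in our results are needed.

**Example 1 (the translation and the exponents).** Take $\kappa\in[0,1]^d$. Let $G_j,G_j',G_j''$, $j\le d$, be independent gamma variables with unit scale and shapes $1,\kappa_j,1-\kappa_j$, where shape zero means the constant zero. Set
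$$x_j^*=\ln(G_j+G_j'),\quad \Delta x_j=\ln\frac{G_j}{G_j+G_j'},\quad \Delta y=\sum_jG_j'',\quad g(z)=\sum_je^{z_j}.$$
The classical independence of a gamma sum and ratio (see Lukacs 1955) gives Assumption 1, and Assumptions 2–5 also hold. The observables are $x_j=\ln G_j$ and $y=\sum_j(G_j+G_j'+G_j'')$, whose joint law does not depend on $\kappa$. The density of $x^*$ is proportional to its value at $\kappa=0$ times $\prod_je^{\kappa_jz_j}$. All $d$ exponents in (2) can therefore vary independently.

Centering the errors turns $g$ into $\sum_j(e^{z_j-\mu_j}+1-\kappa_j)$, where $\mu_j=E[\Delta x_j]$, and this function does depend on $\kappa$. For $d=1$, the centered models have nowhere vanishing characteristic functions, bounded regressor densities supported on $\mathbb R$, and smooth regression functions with positive derivative. They satisfy Assumptions 1–6 of Schennach and Hu (2013) and lie outside the exceptional family given there. Case 1 of their Theorem 1 therefore does not hold as stated.

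**Example 2 (disjoint slopes).** Let $\rho:\mathbb R\to(1/4,3/4)$ be any $C^2$ function with $\rho'>0$, and let $W$ be standard normal. Given $W$, let $(S,Y)$ be centered normal, with a precision matrix that has unit diagonal and off-diagonal entries $-\rho(W)$. Then $Y-\rho(W)S$ is standard normal and independent of $(S,W)$. Likewise, $S-\rho(W)Y$ is standard normal and independent of $(Y,W)$. The observables $x=(S,W)$, $y=Y$ thus arise from both
$$x^*=(S,W),\quad g(z)=\rho(z_2)z_1\qquad\text{and}\qquad \tilde x^*=(\rho(W)Y,W),\quad \tilde g(z)=z_1/\rho(z_2).$$
Both densities are bounded, both gradients are one-to-one, and both Hessians are nonsingular. Since $0<\partial_1g<1<\partial_1\tilde g$, this is Case 2. Adding the same independent normal noise to both models makes every error nondegenerate.

**Example 3 (repetition).** Let $g=\sin$. Let $Z$ be uniform on $(0,2\pi)$, and let $B$ be an independent Bernoulli$(1/3)$ variable. In $x=Z+2\pi B$, $y=\sin Z$, the term $2\pi B$ can be assigned to the regressor or to its error. The slope sets agree, but the supports are not translates. The second part of Assumption 5 cannot be dropped.

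**Example 4 (dependent errors).** Let $Z,W,W'$ be independent standard normal variables, and let $y=e^Z$. The choices
$$x^*=(Z+W^2,\,W),\quad \Delta x=(2W'^2-2,\,W'),\quad g(z)=e^{z_1-z_2^2},$$
$$\tilde x^*=(Z+2W'^2-1,\,W'),\quad \Delta\tilde x=(W^2-1,\,W),\quad \tilde g(z)=e^{z_1-2z_2^2+1}$$
give the same observables. Both slope sets equal $\{v_1>0\}$, yet the surfaces are not translates. Hence Theorem 1 needs independence among the measurement errors, and Theorem 2 needs the stationary point.

## 6. CONCLUSION

Under Assumptions 1–5, one noisy measurement of each variable determines a curved regression surface up to translation and at most countably many alternative shapes. With ordinary smooth errors the shape is unique. Neither statement restricts the number of regressors or requires light tails. A complete description of Case 2, an extension to singular Hessians, and rates of estimation are left open.

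## APPENDIX: PROOFS

### A.1 Notation

Put $n=d+1$ and $p(z)=(z,g(z))$. Write frequencies as $\zeta=(\xi,\gamma)\in\mathbb R^d\times\mathbb R$, and let $\varphi(\zeta)=E[e^{i\zeta\cdot p(x^*)}]$. Whenever $\zeta$ and $v$ appear together, $v=-\xi/\gamma$. Define
$$\mathcal C=\{\zeta:\gamma\ne0,\ v\in V\},\qquad \mathcal E=\mathcal C\cap\tilde{\mathcal C}.$$

We divide the $n$ coordinates into *blocks*. These are the singletons for Theorem 1, and $\{1,\dots,d\}$ and $\{n\}$ for Theorem 2. Let $\alpha_J$ be the characteristic function of block $J$ of $(\Delta x,\Delta y)$, and put $a_J=\alpha_J/\tilde\alpha_J$. This ratio is finite and nonzero a.e. Observational equivalence gives
$$\tilde\varphi=m\varphi\quad\text{a.e.},\qquad m(\zeta)=\prod_Ja_J(\zeta_J).\tag{A.1}$$
Fix a block $J$, and split an argument as $(s,r)$, where $s$ holds the coordinates in $J$. By (A.1) and continuity, the pair $(P,\tilde P)=(\varphi,\tilde\varphi)$ satisfies
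$$\tilde P(s,r)\tilde P(s',r')P(s',r)P(s,r')=P(s,r)P(s',r')\tilde P(s',r)\tilde P(s,r')\tag{A.2}$$
identically. This way of eliminating the noise is used by Gassiat, Le Corff, and Lehéricy (2022), who apply it near the origin. We apply it near infinity.

Define the sets and weights
$$F(v)=\{p(z):z\in\Omega,\ f(z)>0,\ \nabla g(z)=v\},\qquad w(p(z))=f(z)|\det H(z)|^{-1/2}.$$
Thus $F(v)$ is nonempty exactly when $v\in V$. Call a subset of $\mathbb R^n$ *separated* if no two of its points differ only within a single block. By Assumption 5 or 5′, and because $F(v)$ lies on a graph, $F(v)$ is finite and separated for a.e. $v$. Since $\nabla g$ is a local diffeomorphism on $\Omega$, its images and preimages of null sets are null.

All limits are taken as $t\to\infty$. Convergence *in measure* means convergence in probability when the free arguments are independent standard normal vectors. It then holds under every absolutely continuous distribution of those arguments.

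### A.2 High-Frequency Expansion

The first lemma is a mean-square form of the classical stationary phase formula (Hörmander 1990, sec. 7.7). We prove it because our phase is only $C^2$ and our amplitude is only square-integrable.

**Lemma 1.** Let $B\subset\mathbb R^d$ be an open ball. Let $\psi$ be $C^2$ near $\bar B$, with $G=\nabla\psi$ bi-Lipschitz on $\bar B$. Let $A(z)$ be its Hessian, and put $\sigma=e^{i\pi\,\mathrm{sgn}(A)/4}$, where sgn is the signature. For $u\in L^2(B)$, define
$$T_tu(\eta)=\Big(\frac t{2\pi}\Big)^{d/2}\int_Bu(z)e^{it(\psi(z)-\eta\cdot z)}dz,$$
$$S_tu(\eta)=\sigma|\det A(z)|^{-1/2}u(z)e^{it(\psi(z)-\eta\cdot z)}\quad\text{if }\eta=G(z),\ z\in B,$$
with $S_tu=0$ off $G(B)$. Then $\|T_tu-S_tu\|_2\to0$.

*Proof.* Both operators are isometries, by Plancherel's theorem and by a change of variables. We may therefore assume that $u$ is continuous with compact support in $B$.

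Choose $\beta\in C_c^\infty$ with $\sum_{l\in\mathbb Z^d}\beta(z-l)=1$. Fix $R\ge1$, and put $h=Rt^{-1/2}$ and $z_l=hl$. Only indices with $u(z_l)\ne0$ are used below. Let $q_l$ be the second-order Taylor polynomial of $\psi$ at $z_l$, and let $A_l=A(z_l)$. Within distance $O(h)$ of $z_l$ we have $t(\psi-q_l)=o(1)$, uniformly in $l$. Hence
$$u(z)e^{it\psi(z)}-\sum_lu(z_l)\,\beta\Big(\frac{z-z_l}h\Big)e^{itq_l(z)}\to0$$
uniformly and in $L^2$.

The function $q_l(z)-\eta\cdot z$ is stationary at $z_l^*=z_l+A_l^{-1}(\eta-G(z_l))$. The Fourier transform of an imaginary Gaussian now shows that, up to $o(1)$ in $L^2$, $T_tu(\eta)$ equals
$$\sum_l\sigma|\det A_l|^{-1/2}u(z_l)\,e^{it(q_l(z_l^*)-\eta\cdot z_l^*)}\,\beta_l\Big(\frac{z_l^*-z_l}h\Big),\tag{A.3}$$
where $\hat\beta_l(\omega)=\hat\beta(\omega)\exp\{-i\,\omega\cdot A_l^{-1}\omega/(2R^2)\}$.

The derivatives of $\hat\beta_l-\hat\beta$ of order at most $d+1$ are $O(R^{-2})$ in $L^1$. Replacing $\beta_l$ by $\beta$ therefore changes (A.3) by at most
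$$KR^{-2}\sum_l\big(1+|\eta-G(z_l)|/h\big)^{-d-1},$$
with $K$ independent of $R$ and $t$. The points $G(z_l)$ are at least a constant times $h$ apart, so this sum is bounded. There are $O(h^{-d})$ of them, so its integral is also bounded. The change is thus $O(R^{-2})$ in $L^2$.

After the replacement, only the boundedly many indices with $|\eta-G(z_l)|=O(h)$ matter. For such indices and large $t$, we have $\eta=G(z)$ with $z\in B$ and $|z-z_l|=O(h)$. Taylor's theorem gives, uniformly,
$$z_l^*=z+o(h),\qquad q_l(z_l^*)-\eta\cdot z_l^*=\psi(z)-\eta\cdot z+o(h^2).$$
Since the translates of $\beta$ sum to one, the modified sum differs from $S_tu$ by $o(1)$ uniformly. Both vanish outside a fixed bounded set. Hence $\limsup\|T_tu-S_tu\|_2=O(R^{-2})$, and $R$ is arbitrary. ∎

**Lemma 2.** Put $\varphi_t(\zeta,k)=(t/2\pi)^{d/2}\varphi(t\zeta+k)$ for $k\in\mathbb R^n$. There are numbers $\sigma_p$ of modulus one, depending only on $p$ and the sign of $\gamma$, such that
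$$\varphi_t(\zeta,k)-|\gamma|^{-d/2}\sum_{p\in F(v)}\sigma_pw(p)e^{it\zeta\cdot p}e^{ik\cdot p}\to0\tag{A.4}$$
in measure in $(\zeta,k)$.

*Proof.* Cover $\Omega$ by open balls $B_1,B_2,\dots$ whose closures lie in $\Omega$ and on which $\nabla g$ is bi-Lipschitz. Fix $\gamma\ne0$ and $k$. Let $u_l$ be the restriction of $fe^{ik\cdot p}$ to $B_l\setminus\bigcup_{l'<l}B_{l'}$. Lemma 1, with $\psi=\gamma g$ and $\eta=-\xi$, gives the contributions of $u_1,\dots,u_N$ to (A.4), with convergence in $L^2(d\xi)$.

By Plancherel's theorem, the rest of $\varphi_t$ has $L^2(d\xi)$ norm $\|\sum_{l>N}u_l\|_2$. This does not depend on $t$ and tends to zero as $N\to\infty$. The rest of the sum vanishes unless $F(v)$ contains a point $p(z)$ with $z\notin B_1\cup\dots\cup B_N$. As $N\to\infty$, these sets of $v$ decrease to a null set, since $F(v)$ is finite a.e. So (A.4) holds in measure in $\xi$. Dominated convergence in $(\gamma,k)$ completes the proof. ∎

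### A.3 Comparing the Two Models

The next lemma is an analogue, for complex weights, of identification results for finitely supported signals (Gassiat and Rousseau 2016).

**Lemma 3.** Let $P(k)=\sum_{p\in F}u_pe^{ik\cdot p}$ and $\tilde P(k)=\sum_{p\in\tilde F}\tilde u_pe^{ik\cdot p}$, where $F$ and $\tilde F$ are finite, nonempty, and separated, and all coefficients are nonzero. If (A.2) holds for every block, then $\tilde P(k)=ce^{ik\cdot\theta}P(k)$ for some $c\ne0$ and $\theta\in\mathbb R^n$.

*Proof.* Fix $J$, and order points lexicographically by their coordinates outside $J$. By separation, $F$ and $\tilde F$ have unique largest points $p$ and $\tilde p$. Put $\theta_J=\tilde p_J-p_J$. Both sides of (A.2) are exponential sums in $r$. Equating the coefficients of the largest possible frequency and canceling $u_p\tilde u_{\tilde p}$ gives
$$e^{i(s-s')\cdot\theta_J}\tilde P(s',r')P(s,r')=P(s',r')\tilde P(s,r').$$
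Do this for every block, and take an open cube on which $P\ne0$. On this cube, $e^{-ik\cdot\theta}\tilde P(k)/P(k)$ does not depend on any block of $k$, so it is constant. Analyticity extends the resulting identity to $\mathbb R^n$. ∎

**Lemma 4.**

(a) In measure, $|m(t\zeta)|\to0$ on $\mathcal C\setminus\tilde{\mathcal C}$ and $|m(t\zeta)|\to\infty$ on $\tilde{\mathcal C}\setminus\mathcal C$.

(b) There are measurable $\theta(v)\in\mathbb R^n$ and $M(v)\in(0,\infty)$ such that, for a.e. $v\in V\cap\tilde V$,
$$\tilde F(v)=F(v)+\theta(v),\qquad \tilde w(p+\theta(v))=M(v)w(p)\quad\text{for }p\in F(v).\tag{A.5}$$

(c) For every block $J$, in measure in $(\zeta,s)$ with $\zeta\in\mathcal E$,
$$|m(t\zeta)|\to M(v),\qquad \frac{a_J(t\zeta_J+s)}{a_J(t\zeta_J)}\to e^{is\cdot\theta_J(v)}.\tag{A.6}$$

*Proof.* Any sequence $t\to\infty$ has a subsequence along which, for a.e. $\zeta$, (A.4) holds in measure in $k$ for both models. Fix such a $\zeta$, with $F(v)$ and $\tilde F(v)$ finite and separated.

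From any further subsequence we can extract one along which the finitely many phases $e^{it\zeta\cdot p}$ converge and (A.4) holds for a.e. $k$, in both models. Then $\varphi_t(\zeta,\cdot)\to P$ and $\tilde\varphi_t(\zeta,\cdot)\to\tilde P$ a.e. The limits are exponential sums over $F(v)$ and $\tilde F(v)$, whose coefficients have moduli $|\gamma|^{-d/2}w$ and $|\gamma|^{-d/2}\tilde w$. A nonempty sum of this kind is nonzero a.e. If exactly one of the two sets is empty, (A.1) shows that $|m(t\zeta+k)|$ tends, for a.e. $k$, to the limit stated in (a).

Suppose instead that $\zeta\in\mathcal E$. Identity (A.2) is preserved by translating the argument and by multiplying the functions by constants. It therefore passes to $(P,\tilde P)$, first a.e. and then everywhere by continuity. Lemma 3 gives $\tilde P=ce^{ik\cdot\theta}P$, which proves (A.5) with $M=|c|$. It also gives $m(t\zeta+k)\to ce^{ik\cdot\theta}$ for a.e. $k$.

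By (A.5), $\theta$ is the difference between the centroids of the two sets, and $M$ is the ratio of their total weights. They are thus measurable functions of $v$ that do not depend on any of the subsequences. The subsequence criterion now gives, in measure in $(\zeta,k,s)$ with $\zeta\in\mathcal E$,
$$|m(t\zeta+k)|\to M(v),\qquad \frac{a_J(t\zeta_J+k_J+s)}{a_J(t\zeta_J+k_J)}\to e^{is\cdot\theta_J(v)},$$
together with the corresponding versions of (a).

It remains to remove $k$. For independent standard normal arguments, the law of $(\zeta+k/t,s)$ tends in total variation to that of $(\zeta,s)$. Also, $b(\zeta+k/t)-b(\zeta)\to0$ in measure for every measurable function $b$, by continuity of translation. Apply this to the indicators of $\mathcal C$ and $\tilde{\mathcal C}$ and to $M$ and $\theta$, extended by zero. Taking $\zeta+k/t$ as the new variable yields (a) and (c). ∎

The last lemma adapts the characterization argument for regularly varying functions (Bingham, Goldie, and Teugels 1987, sec. 1.4) to convergence in measure.

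**Lemma 5.** Suppose that $\mathcal E$ has positive measure and that $\{j\}$ is a block. Then $\theta_j(v)$ is a.e. constant. Moreover, for some $\kappa_j\in\mathbb R$,
$$|a_j(tu')/a_j(tu)|\to|u'/u|^{\kappa_j}\quad\text{in measure in }(u,u')\in\mathbb R^2.\tag{A.7}$$

*Proof.* Off a null set, we may use $(\zeta_j,v)$ as coordinates for $\zeta$. A set $\mathcal E'$ that is invariant under multiplication by nonzero scalars then becomes a product $\mathbb R\times V'$. Suppose that $\mathcal E'$ has positive measure, and that functions of $(\zeta_j,s)$ converge in measure on it to a function of $(v,s)$. By Fubini's theorem, the limit does not depend on $v$, and the convergence holds in measure for $\zeta_j\in\mathbb R$. Applied to (A.6), this observation shows that $\theta_j$ is constant.

For $c>0$, let $D_c$ multiply the $j$th coordinate by $c$. The set $\mathcal E'=\mathcal E\cap D_c^{-1}\mathcal E$ is invariant under nonzero scalars. It has positive measure for $c$ near 1, by continuity of dilation in $L^1_{\rm loc}$. On this set, (A.6) shows that
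$$|a_j(ct\zeta_j)/a_j(t\zeta_j)|=|m(tD_c\zeta)|/|m(t\zeta)|$$
converges in measure to a positive finite function of $v$. By the same observation, $|a_j(ctu)/a_j(tu)|$ converges in measure in $u\in\mathbb R$ to a constant $\chi(c)\in(0,\infty)$.

The values of $c$ for which such a constant exists form a multiplicative group, on which $\chi(cc')=\chi(c)\chi(c')$. This group contains a neighborhood of 1, so it is $(0,\infty)$. The function $\chi$ is measurable, since $\arctan\chi(c)=\lim E[\arctan|a_j(ctZ)/a_j(tZ)|]$ for standard normal $Z$. Hence $\chi(c)=c^{\kappa_j}$. Because $|a_j|$ is even, the limit is $|c|^{\kappa_j}$ for every $c\ne0$. Dominated convergence in $c$ and the substitution $u'=cu$ give (A.7). ∎

### A.4 Proof of Theorem 1

The cases exclude each other because $U$ has positive measure.

*Suppose that $V\cap\tilde V$ has positive measure.* Every block is a singleton, so Lemma 5 shows that $\theta(v)$ is a constant $(\theta_x,\theta_y)$. By (A.6) and (A.7), in measure in $(\zeta,\zeta')\in\mathcal E\times\mathbb R^n$,
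$$|m(t\zeta')|=|m(t\zeta)|\prod_{j=1}^n\Big|\frac{a_j(t\zeta_j')}{a_j(t\zeta_j)}\Big|\to M(v)\prod_{j=1}^n\Big|\frac{\zeta_j'}{\zeta_j}\Big|^{\kappa_j}.$$
The left side does not involve $\zeta$. So, for some $c\in(0,\infty)$, we have $|m(t\zeta')|\to c\prod_j|\zeta_j'|^{\kappa_j}$ in measure on all of $\mathbb R^n$. This limit is positive and finite a.e., and Lemma 4(a) therefore gives $V=\tilde V$ up to a null set. Comparison with (A.6) gives
$$M(v)=c\,|\gamma|^{\kappa_1+\dots+\kappa_n}\prod_{j\le d}|v_j|^{\kappa_j}\quad\text{a.e. on }\mathcal E.$$
Since $M$ depends only on $v$, the exponent of $|\gamma|$ is zero.

For a.e. $z$ with $f(z)>0$, we may apply (A.5) at $v=\nabla g(z)$. It shows that $z+\theta_x\in\tilde\Omega$, that (1) holds, and that $\nabla\tilde g(z+\theta_x)=\nabla g(z)$. Two $C^1$ maps that agree on a measurable set have the same derivative at its density points. Thus $\tilde H(z+\theta_x)=H(z)$ for a.e. such $z$, and the equality of weights in (A.5) becomes (2). Reading (A.5) in the other direction shows that $\tilde f(z+\theta_x)>0$ implies $f(z)>0$, for a.e. $z$. This proves Case 1.

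*Suppose that $V\cap\tilde V$ is null.* By Lemma 4(a), $|m(t\zeta)|\to0$ on $\mathcal C$ and $|m(t\zeta)|\to\infty$ on $\tilde{\mathcal C}$. Put $L_j(r)=\ln|a_j(e^r)|$. Let $\Lambda$ and $\tilde\Lambda$ be the images of the two cones, with the coordinate hyperplanes removed, under $\zeta\mapsto(\ln|\zeta_1|,\dots,\ln|\zeta_n|)$. Each $|a_j|$ is even. Therefore, in measure as $T\to\infty$,
$$\sum_jL_j(T+s_j)\to-\infty\ \text{ on }\Lambda,\qquad \sum_jL_j(T+s_j)\to+\infty\ \text{ on }\tilde\Lambda.\tag{A.8}$$
It follows that $\Lambda\cap\tilde\Lambda$ is null, and hence so is $U\cap\tilde U$.

Assume, for a contradiction, that all errors of the first model are ordinary smooth. By the Lebesgue density theorem, there are $\delta\in(0,\ln2)$ and cubes $s+[0,\delta]^n$ and $\tilde s+[0,\delta]^n$ of which $\Lambda$ and $\tilde\Lambda$, respectively, occupy a fraction greater than $1-2^{-n}$. Let $W$ be uniform on $[0,\delta]^n$, and let $q_j(r)$ be the smallest median of $L_j(r+W_j)$. This is a finite measurable function of $r$.

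By independence, the event that $L_j(T+s_j+W_j)\ge q_j(T+s_j)$ for all $j$ has probability at least $2^{-n}$. Its intersection with $\{s+W\in\Lambda\}$ thus has probability bounded away from zero. By (A.8), and by the same argument with reversed inequalities on the second cube,
$$\sum_jq_j(T+s_j)\to-\infty,\qquad \sum_jq_j(T+\tilde s_j)\to+\infty.\tag{A.9}$$

Since $|a_j|\ge|\alpha_j|$, ordinary smoothness gives $q_j(r)\ge-Nr$ for some $N$, all $j$, and all large $r$. The first limit in (A.9) then bounds each $q_j$ from above by a linear function as well. So $q_j(r)=O(r)$. Canceling the common part of the ranges of integration gives
$$\int_T^{2T}\sum_j\{q_j(\tau+\tilde s_j)-q_j(\tau+s_j)\}\,d\tau=O(T).$$
But the integrand tends to $+\infty$ by (A.9), which is a contradiction. Exchanging the two models gives the same conclusion for the second one. This proves Case 2. ∎

### A.5 Proofs of the Corollaries

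*Corollary 1.* Group the observationally equivalent models by their slope sets, modulo null sets. By Theorem 1, models in the same group satisfy (1) and (2), while different groups have slope sets that are disjoint up to null sets. There can be only countably many such sets of positive measure.

Conditions (i) and (ii) each contradict Case 2 directly. Under (iii), $V$ and $\tilde V$ contain neighborhoods of $\nabla g(z)$ and $\nabla\tilde g(\tilde z)$, respectively, so $U\cap\tilde U$ has positive measure. ∎

*Corollary 2.* Take $\theta$ and $\kappa$ as constructed in Section A.4. In (a), each $a_j$ is real. By (A.6), $e^{is\theta_j}$ is then real for a.e. $s$, so $\theta=0$.

In (b), fix $j$ and a point $z_0\in\Omega$, interior to the support, with $\partial_jg(z_0)=0$. As $\nabla g$ is a local diffeomorphism, we can move $z_0$ slightly so that $\partial_jg$ still vanishes there and no other partial derivative does. By (2), the supports are translates of each other. Hence $\tilde f(z+\theta_x)/f(z)$ is bounded away from zero and infinity near $z_0$. Then (2) forces $\kappa_j=0$.

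Thus $\kappa=0$, $c=1$, and $\tilde\varphi(\zeta)=e^{i\zeta\cdot\theta}\varphi(\zeta)$. Near the origin $\varphi\ne0$, so $\alpha_J(s)=e^{is\cdot\theta_J}\tilde\alpha_J(s)$ for small $s$. Differentiating at zero and using the zero means gives $\theta=0$. For the last assertion, cancel the characteristic function of the signal in each marginal of $(x,y)$ on a dense set, and use continuity. ∎

### A.6 Proof of Theorem 2

Let $z_0$ be a zero of $\nabla g$ in the support. By Assumptions 4 and 6, $\nabla g$ has a local inverse $z(v)$ near $v=0$, with $z(0)=z_0$ and $f(z(v))>0$. So $V$ contains a neighborhood of zero. The same is true of $\tilde V$ if $\nabla\tilde g$ has a zero in the support of $\tilde x^*$. Since $\tilde V$ always has positive measure, this proves the last sentence of the theorem.

Now suppose that $V\cap\tilde V$ has positive measure. Let $\Xi$ be the set of $\xi$ for which $\{\gamma:(\xi,\gamma)\in\mathcal E\}$ has positive measure. Lemma 5 applies to the block $\{n\}$, so $\theta_y$ is constant and (A.7) holds for $a_n$. For the block $\{1,\dots,d\}$, the ratio in (A.6) does not involve $\gamma$. Hence $\theta_x(v)=\vartheta(\xi)$ a.e. on $\mathcal E$, for some function $\vartheta$.

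In measure in $(\zeta,\gamma')\in\mathcal E\times\mathbb R$, we have
$$|m(t\xi,t\gamma')|=|m(t\zeta)|\,|a_n(t\gamma')/a_n(t\gamma)|\to M(v)|\gamma'/\gamma|^{\kappa_n}.$$
The left side does not involve $\gamma$. It therefore converges in measure on $\Xi\times\mathbb R$ to $N(\xi)|\gamma'|^{\kappa_n}$, for some positive finite function $N$. By Lemma 4, up to null sets,
$$\mathcal C\cap(\Xi\times\mathbb R)=\tilde{\mathcal C}\cap(\Xi\times\mathbb R)=\mathcal E,\qquad M(v)=N(\xi)|\gamma|^{\kappa_n}\ \text{ on }\mathcal E.\tag{A.10}$$

Fix $\xi\in\Xi$ outside a null set, and let $\gamma\to\infty$ outside a null set. Then $v\to0$, so eventually $\zeta\in\mathcal C$, and hence $\zeta\in\mathcal E$. By (A.5), the point $z(v)+\vartheta(\xi)$ lies in the support of $\tilde x^*$. At this point, $\tilde g$ has gradient $v$ and value $g(z(v))+\theta_y$. In the limit, $\tilde z_0=z_0+\vartheta(\xi)$ is a zero of $\nabla\tilde g$ in the support, with value $g(z_0)+\theta_y$. Assumption 6 allows only one such point, so $\vartheta$ is a.e. constant.

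The weights are continuous and positive near $z_0$ and $\tilde z_0$. By (A.5) and (A.10), $N(\xi)|\gamma|^{\kappa_n}$ therefore has a positive finite limit as $\gamma\to\infty$, and this limit does not depend on $\xi$. Thus $\kappa_n=0$ and $N$ is constant.

We now know that both slope sets contain a neighborhood of zero, so $\Xi=\mathbb R^d$. By (A.10), $V=\tilde V$ up to a null set, and (A.5) holds with constant $\theta$ and $M$. The passage from (A.5) to (1) and (2) in Section A.4 then gives those relations with $\kappa=0$, and hence with $c=1$. As in the proof of Corollary 2(b), the zero means force $\theta=0$. Continuity extends $\tilde g=g$ to the whole support. ∎

### A.7 Polynomial Regression Functions

Let $g$ be a polynomial with $\det H\not\equiv0$. The set $\Omega=\{\det H\ne0\}$ has a null complement, so Assumption 4 holds for every density $f$. The solutions of $\nabla g=v$ in $\Omega$ are nondegenerate, and Bézout's theorem bounds their number.

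Suppose that the second part of Assumption 5 fails. Countably many analytic local inverses of $\nabla g$ cover $\Omega$. So two of them, $z(v)$ and $z'(v)$, defined on a common ball, satisfy
$$z'(v)=z(v)+\tau(v)e_j,\qquad g(z'(v))=g(z(v))$$
with $\tau\ne0$ on a set of positive measure, where $e_j$ is a coordinate vector. By analyticity, both identities hold on the whole ball. Differentiating the second gives $v_j\nabla\tau(v)=0$, so $\tau$ is a nonzero constant. Then $g(z+\tau e_j)=g(z)$ on an open set, and hence everywhere. A polynomial with this property does not depend on $z_j$, which contradicts $\det H\not\equiv0$. ∎
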